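# The Optimal Number of Iterations for OLS with Preselection on Correlated Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal least squares (OLS) recovers a $K$-sparse signal from a correlated dictionary in $O(KH/\lambda)$ iterations, where $\lambda$ is a lower restricted eigenvalue and $e^{-H}$ is the relative accuracy. Each iteration is a pass over the whole dictionary. Multiple selection and preselection were introduced to reduce this cost, but their guarantees require a restricted isometry. We determine how many passes are needed without one. A variant of OLS that preselects columns at random, with weights that accumulate past correlations, attains the guarantee of OLS in $\tilde O(\min\{K,(KH^2/\lambda)^{1/3}\})$ passes. No randomized algorithm with memory sufficiently smaller than the number $n$ of columns can do better. The bounds agree up to a constant factor when the memory is $n^{\gamma}$, $0<\gamma<1$, and $n$ is large. On arbitrary dictionaries, the optimal residual after $k$ passes is of order $\|x\|_1k^{-3/2}$. In contrast, multiple OLS and its existing preselected version can need more than $K/4$ iterations at $\lambda=1/3$, however many columns they select at a time.

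**Index Terms:** compressive sensing, orthogonal least squares, preselection, iteration complexity.

## I. Introduction

Sparse recovery asks for a vector $x$ with at most $K$ nonzero entries, given a matrix $\Phi\in\mathbb R^{m\times n}$ and the measurements $y=\Phi x+e$. Greedy algorithms build the support of $x$ by repeatedly correlating the columns of $\Phi$ with a residual. Orthogonal matching pursuit (OMP) [1] takes the most correlated column, and generalized OMP (gOMP) [2] takes several. When $n$ is large, the correlation step dominates the cost, so the number of iterations is the quantity to minimize.

OLS [3] takes the column that reduces the residual most, and is often preferred for correlated dictionaries [4]. Its classical guarantee does not require nearly orthogonal columns. If the restricted eigenvalues of $\Phi^T\Phi$ are at least $\lambda$, then $O(KH/\lambda)$ iterations give relative accuracy $e^{-H}$ [7], [8].

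Wang and Li [5] proposed multiple OLS (mOLS), which selects $L$ columns per iteration. Mukhopadhyay, Satpathi and Chakraborty [6] then proposed m²OLS, which preselects the $N$ most correlated columns and applies the mOLS rule only to those. Their aim was to retain the performance of OLS on correlated matrices with fewer and cheaper iterations. Their theorem, however, assumes a small restricted isometry constant and allows $K$ iterations. Greedy methods with logarithmic iteration counts, such as [9], [10], also need the upper restricted eigenvalue to be bounded. For correlated columns that eigenvalue can be of order $K$.

In this paper we determine how far this aim can be achieved in the worst case.

1. A weighted version of m²OLS, called wm²OLS, attains the guarantee of OLS under the same kind of hypothesis. It uses about $(KH^2/\lambda)^{1/3}$ iterations, each containing one product with $\Phi^T$ (Theorem 4.1).
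2. With no eigenvalue assumption, it reaches residual $\epsilon$ in about $(\|x\|_1/\epsilon)^{2/3}$ iterations (Theorem 4.2).
3. Both counts are optimal among all algorithms that scan the columns with limited memory, whether greedy or not (Theorems 4.3 and 4.4).
4. Increasing $N$ and $L$ in m²OLS does not give this speedup (Proposition 6.1).

## II. Preliminaries

The columns $\phi_1,\dots,\phi_n$ of $\Phi$ have unit norm, and $\|\cdot\|$ is the Euclidean norm. The support of $x$ is $T$. For an index set $S$, $x_S$ is the restriction of $x$ to $S$, and $P_S^\perp$ projects onto the orthogonal complement of $\mathrm{span}\{\phi_j:j\in S\}$.

The lower restricted eigenvalue of order $\ell$ is
$$\lambda_\ell(\Phi)=\min\{\|\Phi z\|^2:\ \|z\|=1,\ z\text{ has at most }\ell\text{ nonzero entries}\}.$$
A lower bound on $\lambda_\ell$ permits strong correlations. For example, the Gram matrix $\lambda I+(1-\lambda)C$ has $\lambda_\ell\ge\lambda$ for every correlation matrix $C$.

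For $r\ne0$, put $c_j(r)=|\langle\phi_j,r\rangle|/\|r\|$. Given a positive threshold function $\theta$, the *active* indices are
$$V(r)=\{j:\ c_j(r)>\theta(\|r\|)\},\qquad V(0)=\emptyset .$$

The lower bounds use the following model. An *$M$-bit algorithm* knows $y$ and all problem parameters, and has free access to a random string. In one *pass* it reads $\phi_1,\dots,\phi_n$ in order. It may perform arbitrary exact computations on the current column, but it retains at most $M$ bits from one column to the next. Its output is computed from its final memory.

## III. Proposed Algorithm

**Table I. The wm²OLS algorithm**

> **Input:** $y$, $\Phi$, a tolerance $0<\epsilon<\|y\|$, a preselection size $N$, a growth factor $\Gamma\ge2$, and positive functions $\theta$ and $u$.
>
> **Initialize:** $k=0$, $T^0=\emptyset$, $r^0=y$, and $w_j^0=1$ for all $j$.
>
> **While** $\|r^k\|>\epsilon$:
>
> 1. Set $k=k+1$ and $\rho_k=\|r^{k-1}\|$.
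> 2. *Correlate:* compute $c_j^k=c_j(r^{k-1})$ for all $j$.
> 3. *Reweight:* put $a_j^k=\min\{1,c_j^k/u(\rho_k)\}$ if $j\in V(r^{k-1})$, and $a_j^k=0$ otherwise. Set $w_j^k=\Gamma^{a_j^k}w_j^{k-1}$.
> 4. *Preselect:* let $j_0$ maximize $c_j^k$. Draw $j_1,\dots,j_N$ independently with probabilities proportional to $w_j^k$. Set $S^k=\{j_0,\dots,j_N\}$.
> 5. *Identify:* start from $\Lambda=T^{k-1}$ and $r=r^{k-1}$. While $\|r\|>\epsilon$ and $S^k\cap V(r)\ne\emptyset$, add to $\Lambda$ an index $j\in S^k$ minimizing $\|P^\perp_{\Lambda\cup\{j\}}y\|$, and set $r=P_\Lambda^\perp y$.
> 6. *Update:* set $T^k=\Lambda$ and $r^k=r$.
>
> **Output:** the least squares estimate $\hat x$ supported on $T^k$.

As in m²OLS, all least squares computations take place on a preselected submatrix. There are two changes. Preselection now remembers earlier correlations through the weights. Identification takes the preselected columns one at a time, so that it does not select many columns that explain the same part of the residual.

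Every iteration makes one of two kinds of progress. If some correlation exceeds $u$, an OLS step reduces the residual appreciably. Otherwise, the residual must be moderately correlated with many true columns, whose weights all grow. The total weight stays bounded, which limits the number of iterations of the second kind. Balancing the two cases gives the cube root.

### A. Lemmas (Existing)

**Lemma 3.1** (OLS step, see [4], [5]). *If $r=P_\Lambda^\perp y$, then $\|P^\perp_{\Lambda\cup\{j\}}y\|^2\le\|r\|^2-\langle\phi_j,r\rangle^2$ for every $j$.*

**Lemma 3.2** (Lemma 5.1 of [11] and a union bound). *There is an absolute constant $C_0$ with the following property. Let $\mathcal F\subset\mathbb R^n$ be finite with $|\mathcal F|\ge2$, and let $m\ge C_0\ell\ln|\mathcal F|$. Then some $G\in\mathbb R^{m\times n}$ satisfies*
$$\tfrac12\|z\|^2\le\|Gz\|^2\le\tfrac32\|z\|^2$$
*for every $z$ that is a linear combination of at most $\ell$ members of $\mathcal F$.*

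**Lemma 3.3** (Carlen, Lieb and Loss [12]). *A $d\times d$ matrix $F$ with columns $F_1,\dots,F_d$ satisfies $|\mathrm{perm}\,F|\le d!\,d^{-d/2}\prod_v\|F_v\|$.*

## IV. Signal Recovery Using the wm²OLS Algorithm

Let $s\ge2$ be a bound on the number of selected indices, and let $\eta\in(0,1)$ be a failure probability. Throughout, we take
$$N=\left\lceil5\Gamma s\ln\frac{\Gamma s}{\eta}\right\rceil,\qquad D=1+\frac{\ln(en)}{\ln\Gamma}.\tag{1}$$
Thus $D=O(\log n)$ for $\Gamma=2$, and $D\le1+2/\gamma$ for $\Gamma=n^\gamma$ and $n\ge3$. Both recovery theorems rest on the following lemma.

**Lemma 4.1.** *Suppose that, in every execution, each iteration selects at least one index and at most $s$ indices are selected in total. Then, with probability at least $1-\eta$,*
$$\sum_k a_j^k\le D\quad\text{for every }j.\tag{2}$$

*Proof.* Condition on everything that precedes the random draws of iteration $k$. Let $W_k=\sum_jw_j^k$, and let $p_k$ be the distribution $w^k/W_k$. For $I\subseteq\{0,\dots,N\}$ with $1\le|I|\le s$, put
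$$r_I=P^\perp_{T^{k-1}\cup\{j_l:\,l\in I\}}\,y.$$
Call $I$ *bad* if $p_k(V(r_I))>|I|/(\Gamma s)$ and no draw with position outside $I$ belongs to $V(r_I)$.

Put $X=\Gamma s/\eta$, so that $X\ge2s\ge4$. The set $V(r_I)$ is determined by the draws in $I$, and at least $N-s$ independent draws remain. Since $(N-s)/(\Gamma s)\ge4\ln X$, the set $I$ is bad with probability at most $X^{-4|I|}$. Moreover,
$$(N+1)X^{-4}\le7\eta X^{-3}\ln X\le\eta/X\le\eta/(2s).$$
There are at most $(N+1)^i$ sets of size $i$. Summing a geometric series, iteration $k$ has a bad set with probability at most $\eta/s$. There are at most $s$ iterations, so with probability at least $1-\eta$ none has a bad set.

Assume this, and suppose iteration $k$ is not the last. Then $S^k\cap V(r^k)=\emptyset$. Let $I$ contain one position for each index selected in iteration $k$, so that $r_I=r^k$. Since $I$ is not bad,
$$p_k(V(r^k))\le\frac{|T^k\setminus T^{k-1}|}{\Gamma s}.$$
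Iteration $k+1$ increases only the weights in $V(r^k)$, each by a factor of at most $\Gamma$. Hence $W_{k+1}\le W_k\exp(|T^k\setminus T^{k-1}|/s)$. As $W_1\le\Gamma n$, every $W_k$ is at most $e\Gamma n$. The final weight of column $j$ is $\Gamma^{\sum_ka_j^k}$, and (2) follows. ∎

**Theorem 4.1.** *Let $y=\Phi x+e$, where $x$ is $K$-sparse and $\|e\|\le\epsilon/2$. Let $H\ge\max\{1,\ln(\|y\|/\epsilon)\}$ and $0<\lambda\le1$. Suppose that*
$$\lambda_{s+K}(\Phi)\ge\lambda,\qquad s=\lfloor72KH/\lambda\rfloor+1 .$$
*Run wm²OLS with $N$ as in (1) and $\theta\equiv\frac16\sqrt{\lambda/K}$.*

*(a) The algorithm always stops after selecting at most $s$ indices, with*
$$\|y-\Phi\hat x\|\le\epsilon,\qquad\|\hat x-x\|\le\frac{3\epsilon}{2\sqrt\lambda}.$$

*(b) If $u\equiv(\lambda H/(D^2K))^{1/6}$, then with probability at least $1-\eta$ the number of iterations is at most*
$$13\left(\frac{D^2KH^2}{\lambda}\right)^{1/3}+1 .$$
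*If $u\equiv\theta$, it is at most $KD$ with probability at least $1-\eta$.*

*(c) If*
$$\min_{i\in T}|x_i|>3\epsilon/\sqrt\lambda,\tag{3}$$
*then $T=\{j:|\hat x_j|>3\epsilon/(2\sqrt\lambda)\}$. When $e=0$, least squares on this set returns $x$ exactly.*

**Theorem 4.2.** *Let $\Phi$ be any matrix with unit columns. Let $y=\Phi x+e$ with $\|x\|_1\le B$, $\epsilon\le B$ and $\|e\|\le\epsilon/2$. Run wm²OLS with $N$ as in (1) and*
$$s=\lfloor16B^2/\epsilon^2\rfloor+1,\qquad\theta(\rho)=\frac{\rho}{4B},\qquad u(\rho)=\left(\frac{\rho}{DB}\right)^{1/3}.$$
*It always reaches $\|y-\Phi\hat x\|\le\epsilon$ with at most $s$ selected indices. With probability at least $1-\eta$, it uses at most $7(DB/\epsilon)^{2/3}+1$ iterations.*

*Proof of Theorems 4.1 and 4.2.* See Appendix A. ∎

We next show that these counts cannot be improved. Below, $C$ is an absolute constant, and $M$ and $\ell$ are positive integers.

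**Theorem 4.3.** *Let $0<\lambda\le1/9$ and $H\ge2\ln(6K/\sqrt\lambda)$. Suppose that*
$$R=\left\lfloor\frac1{16}\min\left\{K,\left(\frac{KH^2}{\lambda}\right)^{1/3}\right\}\right\rfloor\ge1,\qquad n\ge K^4M,\qquad m\ge C\ell\ln n .$$
*For every $M$-bit algorithm making fewer than $R$ passes, there is an instance $y=\Phi x$ such that:*

- *$\Phi\in\mathbb R^{m\times n}$ has unit columns and $\lambda_\ell(\Phi)\ge\lambda$;*
- *$x$ is $K$-sparse and satisfies (3) with $\epsilon=e^{-H}\|y\|$;*
- *the algorithm outputs $T$ with probability at most $1/10$.*

**Theorem 4.4.** *Suppose that*
$$R=\left\lfloor\tfrac12(B/\epsilon)^{2/3}\right\rfloor-1\ge1,\qquad n\ge100(B/\epsilon)^3(M+\ell),\qquad m\ge C\ell\ln n .$$
*Consider an $M$-bit algorithm that makes fewer than $R$ passes and outputs a set $\Lambda$ of at most $\ell$ indices. There is an instance $y=\Phi x$, with unit columns and $\|x\|_1\le B$, on which $\|P_\Lambda^\perp y\|\le\epsilon$ has probability at most $1/10$.*

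*Proof of Theorems 4.3 and 4.4.* See Appendix B. ∎

With $\ell=s+K$, the instances of Theorem 4.3 satisfy all hypotheses of Theorem 4.1, and they need only $O(s\log n)$ rows. Section V shows that wm²OLS makes one pass per iteration and stores $O(N)$ columns.

Now fix $\gamma\in(0,1)$ and allow memory $n^\gamma$. Let $n$ exceed a sufficiently large power of $s$ and of the number of bits needed to store a column. The choice $\Gamma=n^{\gamma/2}$ fits this memory and makes $D$ a constant. The optimal numbers of passes for the two problems are therefore
$$\Theta_\gamma\!\left(\min\left\{K,\ (KH^2/\lambda)^{1/3}\right\}\right)\qquad\text{and}\qquad\Theta_\gamma\!\left((B/\epsilon)^{2/3}\right)$$
in the parameter ranges of Theorems 4.3 and 4.4. With $\Gamma=2$, only $O(s\log(s/\eta))$ columns are preselected, and the fractional-power bounds lose a factor $O(\log^{2/3}n)$.

The support size and eigenvalue assumption in Theorem 4.1 are those of the classical OLS guarantee [7], [8], up to constants. For the computational difficulty of reducing the support size, see [17]. Theorem 4.2 likewise keeps the classical support size $O(B^2/\epsilon^2)$ [13]. It improves the residual after $k$ passes from order $Bk^{-1/2}$ to order $DBk^{-3/2}$. Accelerated gradient methods give $\tilde O(B/k)$ [14].

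The closest results concern matrix games. Karmarkar, O'Carroll and Sidford [15] solve $\ell_1$–$\ell_2$ games deterministically with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Thus the exponent in Theorem 4.2 is already known as a count of products, and restarting such a solver suggests a count of $\tilde O((K/\lambda)^{1/3}H)$ for sparse recovery. The upper bounds here add the optimal joint dependence on $K$, $H$ and $\lambda$. They also provide the sparsity guarantee of OLS, small memory, and no logarithmic loss when $\Gamma$ is a power of $n$.

Kornowski and Shamir [16] prove a lower bound with exponent $2/3$ for deterministic matrix-vector algorithms. It does not cover preselection methods, which read many columns in one iteration. Theorems 4.3 and 4.4 allow randomization and arbitrary processing of every column, and restrict memory instead.

Several proof ideas come from earlier work. Sampling constraints and increasing the weights of the violated ones is due to Clarkson [18]. Its streaming version with a polynomial growth factor appears in [19], and the bound $KD$ follows that line of argument. The union bound in Lemma 4.1 is a sample compression argument [20]. The improvement to a cube root comes from making the exponent $a_j^k$ proportional to the correlation, and using the OLS step to pay for large correlations.

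The hard matrices combine the chain familiar from lower bounds for gradient methods [23] with pointer chasing [21], [22]. Each link of the chain is split into several columns to obtain the prescribed eigenvalue.

## V. Comparative Analysis of Computational Complexities

Let $\mathcal C$ be the cost of one product $\Phi^Tr$. For a dense matrix, $\mathcal C=O(mn)$.

### A. Computational steps of OLS, mOLS and m²OLS

Each iteration of these algorithms costs at least $\mathcal C$. OLS needs at least $K$ iterations to collect $K$ indices. By Proposition 6.1 below, mOLS and m²OLS can need more than $K/4$. All three therefore have worst-case cost $\Omega(K\mathcal C)$, even for constant $\lambda$.

### B. Computational steps of wm²OLS

**Step 1 (Correlation and reweighting).** This costs $\mathcal C+O(n)$.

**Step 2 (Preselection).** Finding $j_0$ and making the draws costs $O(n+N)$.

**Step 3 (Identification).** Orthogonalizing the preselected columns against the current orthonormal basis costs $O(Nms)$. Each subsequent OLS step costs $O(Nm)$ by Gram–Schmidt, and there are at most $s$ such steps.

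Thus $R$ iterations cost $O(R(\mathcal C+n+Nms))$. Consider a dense dictionary with $n\ge Ns$, constant $\lambda$ and $H=O(\log n)$. The total cost is $\tilde O(K^{1/3}mn)$, against $\Omega(Kmn)$ above. The saving concerns wide dictionaries, and the constants have not been optimized.

### C. Memory

The $n$ weights need not be stored. The selected columns and the iterations at which they were selected determine all past residuals. These in turn determine $w_j^k$ when $\phi_j$ is read.

To make draw $l$ during a pass, keep the column minimizing $E_{k,l,j}/w_j^k$, where the $E_{k,l,j}$ are independent standard exponential variables from the random string. The most correlated column is tracked in the same pass. An iteration therefore takes one pass and stores at most $N+s+1$ columns with their labels.

In the hard instances of Appendix B, a column is specified exactly by $O(\log n)$ bits. The lower bounds consequently apply to wm²OLS and m²OLS even in exact arithmetic.

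## VI. A Worked Example

We report no numerical experiments. Instead, we follow m²OLS exactly on one example. The cases $N=L$ and $N=n$ cover gOMP and mOLS.

**Proposition 6.1.** *Let $K$ be a multiple of $4$ and let $L\ge1$. There are a matrix with unit columns and $\lambda_\ell\ge1/3$ for all $\ell$, and a signal with $K$ nonzero entries in $[1,1.1]$, such that m²OLS selects no true index in its first $K/4$ iterations. This holds for every $N\ge L$.*

*Proof.* For $g=1,\dots,K/4$, take vectors $e_{g,1},\dots,e_{g,4},h_g,f_{g,1},\dots,f_{g,L}$, all mutually orthonormal. Put $\bar e_g=\frac12\sum_ae_{g,a}$. Block $g$ consists of the four true columns $e_{g,a}$ and the $L$ false columns
$$(\bar e_g+h_g+f_{g,l})/\sqrt3 .$$
Give its true columns the amplitude $t_g$, where $1.1\ge t_1>\dots>t_{K/4}\ge1$, and let $y=\Phi x$.

Suppose the true and false columns of one block have coefficients $p$ and $q$. Put $Q=\sum_lq_l$ and identify $p$ with $\sum_ap_ae_{g,a}$. The combination has squared norm
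$$\|p+Q\bar e_g/\sqrt3\|^2+Q^2/3+\|q\|^2/3\ \ge\ \|p\|^2/2+\|q\|^2/3 .$$
Different blocks are orthogonal, so $\lambda_\ell\ge1/3$.

m²OLS preselects by $|\langle\phi_j,r\rangle|$ and identifies by $|\langle\phi_j,r\rangle|/\|P_{T^k}^\perp\phi_j\|$. In a block with no selected column, both scores equal $t_g\le1.1$ for a true column, and $2t_g/\sqrt3>1.15$ for a false one.

Now suppose exactly the false columns of block $g$ have been selected. By symmetry, the projection of $e_{g,a}$ on their span lies along $\bar e_g+h_g+L^{-1}\sum_lf_{g,l}$. This vector has squared norm $\nu=2+1/L$. A true column then has correlation $t_g(1-1/\nu)<0.74$ and squared projected norm $1-1/(4\nu)\ge7/8$. Both of its scores are below $1$.

By induction, the false columns of block $k$ have the $L$ largest values of both scores at iteration $k\le K/4$, and so they are selected. ∎

For $L\le K$, take $\epsilon=1/6$ and $\Gamma=2$ in Theorem 4.1. Then wm²OLS recovers the same signal in $O(K^{1/3}\log^{4/3}K)$ iterations with probability at least $1-\eta$.

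## VII. Conclusion

Weighted preselection attains the guarantee of OLS on correlated dictionaries in about $\min\{K,(KH^2/\lambda)^{1/3}\}$ passes. On arbitrary dictionaries it gives a residual of order $\|x\|_1k^{-3/2}$ after $k$ passes. Both rates are optimal, up to constants, for algorithms whose memory is a fixed power $n^\gamma$, $\gamma<1$, of a large dictionary size.

The lower bounds concern worst-case signals and a worst-case column order. They do not cover algorithms that store a sketch of every column. Whether the factor $D^{2/3}$ is necessary for very small preselected sets is left open.

## Appendix A. Proofs of Theorems 4.1 and 4.2

### 1) Number of selected indices

An OLS step is taken only when the residual norm $\rho$ exceeds $\epsilon$ and some preselected column is active. By Lemma 3.1, the new norm $\rho'$ satisfies
$$\rho'^2\le(1-\theta(\rho)^2)\rho^2 .$$
Suppose $p$ steps are taken in total. The residual norm after $p-1$ steps still exceeds $\epsilon$.

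In Theorem 4.1 this gives $\epsilon^2<\|y\|^2e^{-(p-1)\theta^2}$, so $p-1<72KH/\lambda$. In Theorem 4.2 each of the first $p-1$ steps increases $\rho^{-2}$ by at least $1/(16B^2)$, so $p-1<16B^2/\epsilon^2$. In both cases $p\le s$.

### 2) Correlation carried by active true columns

Put $U_k=T\setminus T^{k-1}$. We have $\rho_k^2=\langle r^{k-1},y\rangle$, and $r^{k-1}$ is orthogonal to the selected columns. Since $\|e\|\le\epsilon/2<\rho_k/2$,
$$\sum_{i\in U_k}|x_i|c_i^k\ge\rho_k-\|e\|\ge\rho_k/2 .\tag{4}$$

In Theorem 4.1, let $x^{k-1}$ be the least squares estimate on $T^{k-1}$. The vector $x-x^{k-1}$ is $(s+K)$-sparse, and $\Phi(x-x^{k-1})=r^{k-1}-e$. Hence
$$\|x_{U_k}\|\le\|x-x^{k-1}\|\le\frac{3\rho_k}{2\sqrt\lambda}.\tag{5}$$
By Cauchy–Schwarz, $\theta(\rho_k)\|x_{U_k}\|_1\le\rho_k/4$. In Theorem 4.2 this last inequality holds by the definition of $\theta$. Removing the inactive indices from (4) gives, in both theorems,
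$$\sum_{i\in T\cap V(r^{k-1})}|x_i|c_i^k\ge\rho_k/4 .\tag{6}$$

In particular, some true index is active. Then $j_0$ is active too, and iteration $k$ selects at least one index. By Part 1, the algorithm stops after $R\le s$ iterations with residual at most $\epsilon$. The hypotheses of Lemma 4.1 also hold.

At termination in Theorem 4.1,
$$\sqrt\lambda\,\|\hat x-x\|\le\|r^R\|+\|e\|\le3\epsilon/2 .$$
This proves (a). Under (3), the entries of $\hat x$ on $T$ exceed $3\epsilon/(2\sqrt\lambda)$ in magnitude and the others do not. The columns indexed by $T$ are linearly independent, so (c) follows.

### 3) Two kinds of iterations

From now on, assume (2). Call iteration $k$ *heavy* if $\max_jc_j^k>u(\rho_k)$, and *light* otherwise. Let $R_h$ and $R_l$ be their numbers.

The most correlated column is always preselected. By Lemma 3.1, a heavy iteration therefore satisfies
$$\|r^k\|^2\le(1-u(\rho_k)^2)\rho_k^2 .\tag{7}$$
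In a light iteration, $a_j^k=c_j^k/u(\rho_k)$ for every active $j$. Then (6) gives
$$\sum_{i\in T}|x_i|a_i^k\ge\frac{\rho_k}{4u(\rho_k)} .\tag{8}$$

### 4) Iteration count in Theorem 4.1

The last heavy iteration begins with residual norm above $\epsilon$. By (7),
$$R_h\le2H/u^2+1 .\tag{9}$$

For $i\in T$, let $k_i$ be the last $k\le R$ with $i\in U_k$. Then $a_i^k=0$ for $k>k_i$, and $\rho_k\ge\rho_{k_i}$ for $k\le k_i$. Divide (8) by $\rho_k$, sum over the light iterations, and use (2):
$$\frac{R_l}{4u}\le\sum_{i\in T}|x_i|\sum_{k\le k_i}\frac{a_i^k}{\rho_k}\le D\sum_{i\in T}\frac{|x_i|}{\rho_{k_i}}\le D\sqrt{K\sum_{i\in T}\frac{x_i^2}{\rho_{k_i}^2}} .\tag{10}$$
Summation by parts, followed by (5) and $1-z\le\ln(1/z)$, gives
$$\begin{aligned}
\sum_{i\in T}\frac{x_i^2}{\rho_{k_i}^2}
&=\frac{\|x\|^2}{\rho_1^2}+\sum_{k=2}^R\left(\frac1{\rho_k^2}-\frac1{\rho_{k-1}^2}\right)\|x_{U_k}\|^2\\
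&\le\frac9{4\lambda}\left(1+\sum_{k=2}^R\Big(1-\frac{\rho_k^2}{\rho_{k-1}^2}\Big)\right)\\
&\le\frac9{4\lambda}\left(1+\ln\frac{\rho_1^2}{\rho_R^2}\right)\le\frac{27H}{4\lambda}.
\end{aligned}$$
Substituting in (10) yields $R_l\le11uD\sqrt{KH/\lambda}$. For $u=(\lambda H/(D^2K))^{1/6}$,
$$\frac H{u^2}=uD\sqrt{\frac{KH}\lambda}=\left(\frac{D^2KH^2}{\lambda}\right)^{1/3}.$$
Together with (9), this proves the first bound in (b).

If $u=\theta$, every active index has $a_j^k=1$. Every iteration has an active true index, so $R\le\sum_{i\in T}\sum_ka_i^k\le KD$. This completes the proof of Theorem 4.1.

### 5) Iteration count in Theorem 4.2

Write $u_k=u(\rho_k)$ and $A=(DB/\epsilon)^{2/3}$. The sequence $u_k^{-2}$ is nondecreasing and is less than $A$ for $k\le R$.

Since $\rho_k/u_k=DBu_k^2$, summing (8) and using (2) gives
$$\frac{DB}4\sum_{k\text{ light}}u_k^2\le D\|x\|_1\le DB .$$
Hence $R_l\le4A$. If $k<R$ is heavy, then (7) gives
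$$u_{k+1}^{-2}\ge u_k^{-2}(1-u_k^2)^{-1/3}\ge u_k^{-2}+\tfrac13 .$$
Hence $R_h\le3A+1$, and $R\le7A+1$. ∎

## Appendix B. Proofs of Theorems 4.3 and 4.4

We use the following form of the pointer chasing lower bound. Results of this type are known [21], [22]. We need it for permutations and for a list of guesses, so a proof is given in Appendix C.

**Lemma B.1.** *Let $\pi_1,\dots,\pi_R$ be independent uniform permutations of $\{1,\dots,d\}$. Put $v_0=1$ and $v_g=\pi_g(v_{g-1})$. An algorithm reads $\pi_R,\dots,\pi_1$ in this order in each pass, and retains at most $M$ bits after each permutation. If it makes fewer than $R$ passes and outputs at most $\ell$ values, then $v_R$ is among them with probability at most*
$$\ell/d+\sqrt{R^3M/d}.$$

### 1) Construction

Take positive integers $b,d$ with $(R+1)bd\le n$, and take $\beta\in(0,1]$. Label $(R+1)bd$ standard basis vectors of $\mathbb R^n$ as $e_{g,v,a}$, where $0\le g\le R$, $1\le v\le d$ and $1\le a\le b$. Put
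$$f_{g,v}=b^{-1/2}\sum_ae_{g,v,a}.$$
Define the columns of a matrix $\Psi$ by
$$\psi_{g,v,a}=\left(e_{g,v,a}-b^{-1/2}f_{g,v}\right)+f_{g,v}-\beta f_{g+1,\pi_{g+1}(v)},\tag{11}$$
where the last term is omitted for $g=R$. The unlabelled basis vectors serve as the remaining columns.

The term in parentheses is orthogonal to all the vectors $f_{g',v'}$, and its sum over $a$ is zero. In particular, every column has squared norm in $[1,3]$.

Order the columns as follows: first the unlabelled ones, then the layers $g=R,R-1,\dots,0$. Layer $R$ is fixed, and layer $g<R$ depends only on $\pi_{g+1}$. A pass over the columns can therefore be simulated by a pass as in Lemma B.1.

Summing (11) along the path $v_0,\dots,v_R$ gives the telescoping identity
$$\sum_{g=0}^R\sum_{a=1}^b\frac{\beta^g}{b}\,\psi_{g,v_g,a}=f_{0,1}.\tag{12}$$
The right side does not depend on the permutations.

### 2) Smallest eigenvalue

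For a coefficient vector $z$ on the labelled columns, put
$$Z_{g,v}=\sum_az_{g,v,a},\qquad\tilde z_{g,v,a}=z_{g,v,a}-Z_{g,v}/b .$$
Then $\|z\|^2=\|\tilde z\|^2+\|Z\|^2/b$. Define $(\Pi Z)_{g,v}=Z_{g-1,\pi_g^{-1}(v)}$ for $g\ge1$, and $(\Pi Z)_{0,v}=0$. The $\pi_g$ are permutations, so $\|\Pi Z\|\le\|Z\|$. By (11),
$$\|\Psi z\|^2=\|\tilde z\|^2+\|Z-\beta\Pi Z\|^2\ge\min\{1,b(1-\beta)^2\}\,\|z\|^2 .\tag{13}$$
The unlabelled columns are orthonormal and orthogonal to the others. Hence the lower bound in (13) holds for all $z\in\mathbb R^n$.

### 3) Reduction to $m$ rows

Let $\mathcal F$ consist of $f_{0,1}$ and all columns that occur for some choice of the permutations. Then $|\mathcal F|\le n^2+1$. For $C=6C_0$, Lemma 3.2 supplies a matrix $G\in\mathbb R^{m\times n}$ that works for all combinations of $\ell+1$ members of $\mathcal F$. It does not depend on the permutations. Put
$$\nu_j=\|G\psi_j\|,\qquad\phi_j=G\psi_j/\nu_j,\qquad y=\alpha Gf_{0,1},$$
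where $\alpha>0$ is chosen below. We have $1/2\le\nu_j^2\le9/2$, so (13) gives
$$\lambda_\ell(\Phi)\ge\tfrac19\min\{1,b(1-\beta)^2\}.\tag{14}$$
By (12), $y=\Phi x$, where the nonzero entries of $x$ are
$$x_{g,v_g,a}=\alpha\,\nu_{g,v_g,a}\,\beta^g/b .\tag{15}$$
The vector $y$ is the same for all choices of the permutations, so knowing it does not help the algorithm.

### 4) Proof of Theorem 4.3

Take
$$\alpha=1,\qquad b=\left\lfloor\frac K{R+1}\right\rfloor,\qquad d=\left\lfloor\frac nK\right\rfloor,\qquad\beta=e^{-H/(2R)}.$$
Then $(R+1)bd\le n$, and $x$ is $K$-sparse. Also $b\ge K/(4R)\ge4$ and $1-\beta\ge\min\{H/(4R),1/2\}$. The definition of $R$ now gives
$$b(1-\beta)^2\ge\min\left\{\frac{KH^2}{64R^3},1\right\}\ge9\lambda .$$
By (14), $\lambda_\ell(\Phi)\ge\lambda$.

Next, $\|y\|\le\sqrt{3/2}$ and $e^{H/2}\ge6K/\sqrt\lambda$. By (15),
$$\min_{i\in T}|x_i|\ge\frac{e^{-H/2}}{\sqrt2\,K}>\frac{3e^{-H}\|y\|}{\sqrt\lambda},$$
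which is (3).

Finally, $T$ determines $v_R$. We have $d\ge K^3M$ and $R\le K/16$. For random permutations, Lemma B.1 with a single guess bounds the probability of outputting $T$ by
$$\frac1{4096}+\frac1{64}<\frac1{10}.$$
Some fixed choice of the permutations therefore has success probability at most $1/10$. ∎

### 5) Proof of Theorem 4.4

Take
$$b=\beta=1,\qquad d=\left\lfloor\frac n{R+1}\right\rfloor,\qquad\alpha=\frac B{\sqrt3\,(R+1)}.$$
Now $\|\psi_j\|^2\le2$, so $\nu_j\le\sqrt3$ and $\|x\|_1\le B$.

The vector $h=\sum_{g=0}^Rf_{g,v_g}$ is orthogonal to every column of $\Psi$ except $\psi_{R,v_R,1}$. It has norm $\sqrt{R+1}$, and $\langle h,f_{0,1}\rangle=1$. Suppose that $|\Lambda|\le\ell$ and $\Lambda$ omits the index $(R,v_R,1)$. Then $f_{0,1}$ is at distance at least $(R+1)^{-1/2}$ from the span of $\{\psi_j:j\in\Lambda\}$. By the choice of $G$ and of $R$,
$$\|P_\Lambda^\perp y\|\ge\frac{\alpha}{\sqrt{2(R+1)}}=\frac{B}{\sqrt6\,(R+1)^{3/2}}\ge\sqrt{\frac86}\;\epsilon>\epsilon .$$

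A successful output thus gives a list of at most $\ell$ values containing $v_R$. Since $(B/\epsilon)^3\ge16(R+1)^4$, we have $d\ge1600(R+1)^3(M+\ell)$. Lemma B.1 bounds the success probability by $1/1600+1/40<1/10$. Fixing the permutations completes the proof. ∎

## Appendix C. Proof of Lemma B.1

We first record a known entropy form of Lemma 3.3. Let $\mu$ be a distribution on permutations, and let $\mu_v$ be the law of $\pi(v)$ under $\mu$. Write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the appropriate uniform distribution. Then
$$\sum_v\mathrm{KL}(\mu_v)\le2\,\mathrm{KL}(\mu).\tag{16}$$
To see this, put $F_v(v')=\sqrt{d\,\mu_v(v')}$. By Lemma 3.3, $\prod_vF_v(\pi(v))$ has mean at most $1$ under the uniform distribution. The variational formula for relative entropy then gives
$$\mathrm{KL}(\mu)\ge\mathbb E_\mu\ln\prod_vF_v(\pi(v))=\tfrac12\sum_v\mathrm{KL}(\mu_v).$$

We may fix the random string of the algorithm and assume that it makes exactly $R-1$ passes. Let $\sigma_{p,g}$ be its memory after reading $\pi_g$ in pass $p$. Consider the record
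$$\sigma_{1,R},\dots,\sigma_{1,1},\,v_1,\quad\sigma_{2,R},\dots,\sigma_{2,1},\,v_2,\quad\dots,\quad\sigma_{R-1,R},\dots,\sigma_{R-1,1},\,v_{R-1}.$$
Each entry is a function of the earlier entries and of one permutation, which we call its *owner*. The owner of $\sigma_{p,g}$ and of $v_g$ is $\pi_g$. Induction along the record gives two facts:

- Given any prefix, the permutations are independent.
- Appending an entry changes only the conditional law of its owner.

Let $\mathcal Z_p$ be the prefix ending with $v_p$, and let $\mathcal Z_0$ be empty. Let $\Delta_p$ be the expected total variation distance between the law of $v_{p+1}$ given $\mathcal Z_p$ and the uniform law. Clearly $\Delta_0=0$.

For $1\le p\le R-1$, let $\mathcal Y_p$ be the prefix ending with $\sigma_{p,p+1}$. Let $\tau(v)\in[0,1]$ be the total variation distance between the law of $\pi_{p+1}(v)$ given $\mathcal Y_p$ and the uniform law.

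The entries added in passing from $\mathcal Y_p$ to $\mathcal Z_p$ are not owned by $\pi_{p+1}$. Hence $\Delta_p=\mathbb E\,\tau(v_p)$. The entries added in passing from $\mathcal Z_{p-1}$ to $\mathcal Y_p$ are not owned by $\pi_p$. Hence $v_p$ has the same law given $\mathcal Y_p$ as given $\mathcal Z_{p-1}$. It follows that
$$\Delta_p\le\Delta_{p-1}+\mathbb E\,\frac1d\sum_v\tau(v).\tag{17}$$

Only $p$ entries of $\mathcal Y_p$ are owned by $\pi_{p+1}$, and each has at most $M$ bits. Every other entry is independent of $\pi_{p+1}$ given the entries before it. The chain rule for mutual information gives
$$I(\pi_{p+1};\mathcal Y_p)\le pM\ln2\le RM .$$
By Pinsker's inequality and (16), $\mathbb E\sum_v\tau(v)^2\le I(\pi_{p+1};\mathcal Y_p)$. By Cauchy–Schwarz, the last term of (17) is therefore at most $\sqrt{RM/d}$. Hence $\Delta_{R-1}\le\sqrt{R^3M/d}$.

The output list is determined by $\mathcal Z_{R-1}$, so it contains $v_R$ with probability at most $\ell/d+\Delta_{R-1}$. ∎
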